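# PLANTING A SPARSE OPTIMIZER: NEARLY TIGHT REGRET FOR CONVEX BANDITS ON THE SIMPLEX WITH SUPPORT SIZE UP TO $K^{2/3}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under bounded noise, multinomial policies attain regret $\widetilde O(K^{1/2}T^{3/4})$ for convex $\ell_1$-Lipschitz objectives on the simplex with $K$ vertices. They do better when the objective has an $s$-sparse optimizer and is also *MP convex*, meaning that all its Bernstein polynomials are convex. We ask what sparsity alone is worth. For $2\le s\le K^{2/3}$ and every horizon $T$, we show that the minimax regret is
$$\min\{T,\ K^{1/2}T^{3/4},\ K\sqrt{sT}\}$$
up to logarithmic factors. The lower bound turns a multinomial sample of a dense optimizer into an exact optimizer that the learner almost never detects. The upper bound uses a Gaussian exploration design and is not computationally efficient. For even $K$, $4\le s\le K^{2/3}$, and $T$ above a fixed polynomial in $K$, the rate remains $\widetilde\Theta(K\sqrt{sT})$ even for smooth MP convex objectives.

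## 1 INTRODUCTION

When a resource is split among many alternatives, the best allocation may use only a few of them. Suppose that the learner knows a bound $s$ on their number and observes one noisy value of a convex loss per round. We determine how much this knowledge reduces regret, up to logarithms, for $2\le s\le K^{2/3}$.

### 1.1 Motivation

Anonymous (2026), hereafter the *source paper*, analyzes mirror descent over multinomial policies. Its Theorem 3.1(i) gives regret $\widetilde O(K^{1/2}T^{3/4})$ without support information. Its Theorem 3.2 gives $\widetilde O(\sqrt{KT})$ for $s=1$, and $\widetilde O((Ks)^{1/4}T^{3/4})$ for $s\ge2$ under MP convexity.

General convex objectives with $s\ge2$ therefore receive no benefit from sparsity in that analysis. One might hope that MP convexity is only a proof device, or that the vertex bound extends to $\sqrt{KsT}$. Both hopes fail. Sparsity does eventually help, but at the rate $K\sqrt{sT}$.

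### 1.2 Related work

**Lower bounds.** Rajaraman & Han (2026) proved regret $\Omega(\min\{\sqrt d\,T^{3/4},d^{4/3}\sqrt T\})$ on the $d$-dimensional ball for $T\gtrsim d^2$. They hide the informative actions in a random tube. Obozov et al. (2027) carried this to every convex body through nearly Euclidean sections. These results impose no sparsity on the optimizer. Our Appendix B adapts their constructions and Fisher-information argument to the truncated, rescaled objectives that we need. The passage from there to sparse optimizers is the new step.

**Upper bounds.** Regret $\widetilde O(d^{3/2}\sqrt T)$ is attainable without sparsity (Fokkema et al., 2024; Bakhtiari et al., 2026). Bounds in terms of the number $N$ of candidate optimizers follow from the information-ratio method (Russo & Van Roy, 2016; Bubeck et al., 2015; Bubeck & Eldan, 2016). The exploration theorem of Lattimore (2020) gives $\widetilde O(d^2\sqrt{T\log N})$ in this way. On the simplex, we obtain $\widetilde O(d\sqrt{T\log N})$.

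Our design uses Gaussian smoothing and a radial extension, as do Lattimore & György (2023), Fokkema et al. (2024), and Bakhtiari et al. (2026). It chooses the Gaussian by the variational principle of Gaussian approximate inference (Opper & Archambeau, 2009). Bakhtiari et al. (2025) gave an earlier quadratic obstruction for the information ratio.

**Sparsity.** Agarwal et al. (2012) treat sparse optimizers with gradient feedback. Wang et al. (2018) treat value feedback under sparsity conditions on the function or its derivatives. We restrict only the location of an optimizer. Our construction uses Maurey's sampling argument (Pisier, 1981). Keeping only selected tangent planes of a convex function also appears in the wall construction of Bubeck et al. (2019).

Table 1: Regret for convex $\ell_1$-Lipschitz objectives on the simplex, for $T\ge K^2$. Logarithms are omitted.

| Reference | Further conditions | Bound |
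|---|---|---|
| Source paper | None | $O(K^{1/2}T^{3/4})$ |
| Source paper | $s=1$ | $O(\sqrt{KT})$ |
| Source paper | MP convex, $s\ge2$ | $O((Ks)^{1/4}T^{3/4})$ |
| Bakhtiari et al. (2026) | None | $O(K^{3/2}\sqrt T)$ |
| Obozov et al. (2027) | No sparsity promise | $\Omega(\min\{K^{1/2}T^{3/4},K^{4/3}\sqrt T\})$ |
| **Corollary 3.1** | $2\le s\le K^{2/3}$ | $\Theta(\min\{K^{1/2}T^{3/4},K\sqrt{sT}\})$ |
| **Theorem 3.3** | Smooth, MP convex, $4\le s\le K^{2/3}$, $K$ even, $T\ge CK^{40}$ | $\Theta(K\sqrt{sT})$ |

### 1.3 Our contributions

**A sparse optimizer can be hidden.** Truncate a convex Lipschitz function $\varepsilon$ above its minimum. A random point with about $\varepsilon^{-2}\log K$ nonzero coordinates can then be made optimal while rarely changing the value at any given query (Lemma 2.1). Hence, for $2\le s\le K^{2/3}$ and $K^2\le T\le K^2s^2$, knowing $s$ improves the source paper's general bound by at most logarithmic factors.

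**A matching upper bound.** Theorem 3.2 gives regret $\widetilde O(K\sqrt{sT})$ for every $s$. It rests on an exploration inequality with quadratic dependence on $K$ (Proposition 3.1).

**MP convexity at long horizons.** After a small perturbation and rescaling, every convex Lipschitz objective lifts to a smooth MP convex one with twice the dimension and support (Proposition 2.1). This transfers the lower bound to the class of the source paper's Theorem 3.2(ii), under the conditions in Table 1.

## 2 PROBLEM FORMULATION AND MULTINOMIAL PLANTING

### 2.1 Problem statement

Write $\Delta=\Delta_{K-1}$ for the probability simplex in $\mathbb R^K$, with $K\ge3$. Lipschitz continuity refers to $\|\cdot\|_1$ unless stated otherwise. Let $\mathcal V_{K,s}$ consist of the convex 1-Lipschitz functions on $\Delta$ that have a minimizer with at most $s$ nonzero coordinates.

In round $t$, a possibly randomized learner plays $X_t\in\Delta$ and receives $Y_t$. The noise $Y_t-V(X_t)$ lies in $[-1,1]$ and has mean zero given $X_t$ and the past. Define
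$$R^*(K,s,T):=\inf_{\text{learners}}\ \sup_{V\in\mathcal V_{K,s},\ \text{noise}}\ \mathbb E\sum_{t=1}^T\Big(V(X_t)-\min_\Delta V\Big).$$
This is the source paper's model with $L=\sigma=1$. Other fixed positive values change only constants. The letters $c,C$ denote positive universal constants that may change between occurrences.

The multinomial policy value is $F_{V,n}(m):=\mathbb E\,V(N/n)$, where $N\sim\mathrm{Mult}(n,m)$. Following the source paper, $V$ is *MP convex* if $F_{V,n}$ is convex for every $n\ge1$. It is *1-smooth* if its gradient is 1-Lipschitz in $\ell_2$.

### 2.2 Planting and lifting

Let $U:\mathbb R^K\to\mathbb R$ be convex and 1-Lipschitz, and put $U_+:=\max\{U,0\}$.

**Definition 2.1 (Planted objective).** For $p\in\Delta$, call an affine function $\ell$ *admissible* if $\|\nabla\ell\|_\infty\le1$, $\ell\le U_+$ on $\Delta$, and $\ell(p)\le0$. Let $U^p$ be the pointwise supremum of the admissible functions.

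**Lemma 2.1 (Multinomial planting).** *The function $U^p$ is convex and 1-Lipschitz, satisfies $0\le U^p\le U_+$ on $\Delta$, and vanishes at $p$. Suppose that $U(m)\le-\varepsilon<0$ for some $m\in\Delta$, and draw $p\sim\mathrm{Mult}(s,m)/s$. Then $U^p\in\mathcal V_{K,s}$, and every fixed $x\in\Delta$ satisfies*
$$\mathbb P\big(U^p(x)\ne U_+(x)\big)\le e^{-s\varepsilon^2/2}.$$

The proof is in Appendix A. Our second construction duplicates the coordinates. For $(x,x')\in\Delta_{2k-1}$ with $x,x'\in\mathbb R^k$, put
$$\Pi(x,x'):=\frac1{200}\sum_{i=1}^k\big[(x_i-x_i')^4+18(x_i-x_i')^2\big].$$

**Proposition 2.1 (MP convex lifting).** *Let $f:\Delta_{k-1}\to[0,1]$ be convex and 1-Lipschitz with $f(p)=0$, and let $0<\tau\le1/4$. There is a nonnegative convex function $f_\tau$, vanishing only at $p$, with $|f_\tau-f|\le4\tau$ on $\Delta_{k-1}$ and the following property. Whenever $0<a\le c\tau^5/k^6$, the objective*
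$$V(x,x'):=af_\tau(x+x')+\Pi(x,x')$$
*is convex, 1-Lipschitz, 1-smooth, and MP convex. Its unique minimizer is $(p/2,p/2)$.*

The penalty $\Pi$ vanishes on $\{x=x'\}$, but its policy value is strictly convex along that set for every $n\ge2$. This curvature absorbs any nonconvexity in the policy value of $af_\tau$. The proof is in Appendix E.

## 3 MINIMAX REGRET WITH A SPARSE OPTIMIZER

### 3.1 Lower bound

Set
$$\bar s:=\min\Big\{1+\frac{s}{\log K},\ K^{2/3}\Big\},\qquad \psi(K,s,T):=\min\big\{T,\ K^{1/2}T^{3/4},\ K\sqrt{\bar sT}\big\}.$$

**Theorem 3.1 (Lower bound).** *For all $K\ge3$, $2\le s\le K$, and $T\ge2$,*
$$R^*(K,s,T)\ge c\,\psi(K,s,T).$$
*The bound also holds when the minimizer is required to be unique.*

The argument starts from a hidden-tube objective with amplitude $a$ and relative depth $\varepsilon\ge K^{-1/3}$. Such an objective forces regret of order $a\varepsilon T$ as long as $a^2T\lesssim K^2/\varepsilon^4$. The largest permitted amplitude gives regret $K\sqrt T/\varepsilon$, and planting allows $\varepsilon\approx\sqrt{(\log K)/s}$. The proof is in Appendices B and C.

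### 3.2 Upper bound

Let $\mathcal G$ be the set of convex 1-Lipschitz functions from $\Delta$ to $[-3,3]$.

**Proposition 3.1 (Exploration inequality).** *For every $\bar f\in\mathcal G$ and $0<\varepsilon\le1$, there is a probability measure $\nu$ on $\Delta$ such that all $f\in\mathcal G$ satisfy*
$$\int\bar f\,d\nu-\min f\le2\varepsilon+\frac{CK^2\log^2(K/\varepsilon)}{\varepsilon}\int(f-\bar f)^2d\nu.\tag{1}$$

**Theorem 3.2 (Upper bound).** *Let $T\ge2$, and let $\mathcal C\subset\Delta$ be a known set of $N\ge2$ points. Some learner satisfies, for every convex 1-Lipschitz $V$,*
$$\mathbb E\sum_{t=1}^T\Big(V(X_t)-\min_{\mathcal C}V\Big)\le CK\sqrt{T\log N}\,\log(KT).$$
*Consequently, $R^*(K,s,T)\le CK\sqrt{sT}\log^{3/2}(KT)$ for all $1\le s\le K$.*

Both proofs are in Appendix D. Two further upper bounds are available: the trivial bound $2T$, and the bound $CK^{1/2}(\log K)^{1/4}T^{3/4}$ from the source paper's Theorem 3.1(i). Together they give the following characterization.

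**Corollary 3.1 (Minimax rate).** *Let $2\le s\le K^{2/3}$, $T\ge2$, and $\Psi:=\min\{T,K^{1/2}T^{3/4},K\sqrt{sT}\}$. Then*
$$\frac{c\,\Psi}{\sqrt{\log K}}\le R^*(K,s,T)\le C\,\Psi\log^{3/2}(KT).$$

For these $s$ and $K^2\le T\le K^2s^2$, the rate $(Ks)^{1/4}T^{3/4}$ therefore fails without MP convexity by a factor $(K/s)^{1/4}$, up to logarithms. Also, for $T\ge K^2$, regret jumps from $\widetilde O(\sqrt{KT})$ at $s=1$ to $\Omega(K\sqrt T)$ at $s=2$.

### 3.3 Smooth MP convex objectives

**Theorem 3.3 (Long horizons).** *Let $K\ge6$ be even, $4\le s\le K$, and $T\ge CK^{40}$. Restrict $\mathcal V_{K,s}$ to 1-smooth MP convex objectives with a unique minimizer. The minimax regret of this class is at least $cK\sqrt{\bar sT}$. If also $s\le K^{2/3}$, it is $\widetilde\Theta(K\sqrt{sT})$.*

The proof is in Appendix E. We have not optimized the exponent 40.

## 4 CONCLUSION

For $2\le s\le K^{2/3}$, a support bound gives no polynomial improvement in minimax regret before $T=K^2s^2$, and it gives regret $\widetilde\Theta(K\sqrt{sT})$ afterwards. For larger supports, our bounds leave a gap once $T>K^{10/3}$.

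We do not know an efficient algorithm that attains Theorem 3.2. Our planted objectives also have dense, nearly optimal points, so a growth condition around the sparse optimizer might permit better rates.

## A PLANTING AND CHANGE OF OBJECTIVE

### A.1 Proof of Lemma 2.1

The zero function is admissible, so the deterministic claims follow from the definition. The sample $p$ has at most $s$ nonzero coordinates.

Fix $x$ and a supporting affine function $\ell_x$ of $U$ at $x$. Then $\|\nabla\ell_x\|_\infty\le1$, $\ell_x\le U$, and $\ell_x(m)\le-\varepsilon$. The value $\ell_x(p)$ is an average of $s$ independent variables with mean $\ell_x(m)$ and range at most 2. Hoeffding's inequality gives
$$\mathbb P(\ell_x(p)>0)\le e^{-s\varepsilon^2/2}.$$
Outside this event $\ell_x$ is admissible, and so $U^p(x)\ge\max\{0,\ell_x(x)\}=U_+(x)$. □

### A.2 Binary feedback

For objectives $V:\Delta\to[0,1/4]$ we use *binary feedback*: $Y_t\in\{\pm\frac12\}$, with $\mathbb P(Y_t=\frac12)=\frac12+V(X_t)$ given $X_t$ and the past. This satisfies the noise conditions of Section 2.1. Write $\mathbb E_V$ for expectation under this feedback.

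**Lemma A.1 (Change of objective).** *For $f,f':\Delta\to[0,2]$, $0<a\le1/8$, and every learner,*
$$\mathbb E_{af'}\sum_tf'(X_t)\ge\mathbb E_{af}\sum_tf'(X_t)-4aT\Big(\mathbb E_{af}\sum_t(f-f')^2(X_t)\Big)^{1/2}.$$

*Proof.* For Bernoulli parameters $q,q'\in[\frac12,\frac34]$, we have $\mathrm{KL}(q\|q')\le\frac{16}3(q-q')^2$. By the chain rule and Pinsker's inequality, the two transcript laws are within total variation $2a\big(\mathbb E_{af}\sum_t(f-f')^2(X_t)\big)^{1/2}$. The statistic $\sum_tf'(X_t)$ lies in $[0,2T]$. □

## B A TRUNCATED HIDDEN-TUBE FAMILY

This appendix follows the approach of Rajaraman & Han (2026), with a Euclidean section as in Obozov et al. (2027).

**Proposition B.1.** *There are universal constants $K_0$ and $\varepsilon_0,\kappa\in(0,1/64]$ with the following property. For $K\ge K_0$ and $K^{-1/3}\le\varepsilon\le\varepsilon_0$, there are a random convex 1-Lipschitz function $U$ on $\mathbb R^K$ and a random $m\in\Delta$ such that $U\le1$ on $\Delta$ and $U(m)=-\varepsilon$. If $0<a\le1/8$ and $a^2T\le\kappa K^2/\varepsilon^4$, every learner receiving binary feedback from $aU_+$ satisfies*
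$$\mathbb E\sum_{t=1}^TU_+(X_t)\ge\varepsilon T/3.$$

The constants $C$ below do not depend on $\kappa$, $\varepsilon_0$, or $K_0$.

### B.1 Construction

Put $d:=\lfloor K/8\rfloor$. Kashin's theorem (1977) provides a linear map $M:\mathbb R^{2d}\to\mathbb R^{4d}$ with
$$c\|b\|_2\le\|Mb\|_1\le\|b\|_2\qquad\text{for all }b.$$
Define $(Dx)_i:=x_{2i-1}-x_{2i}$ for $i\le4d$. The map $D$ is an $\ell_1$ contraction and sends $\Delta$ onto the unit $\ell_1$ ball.

Let $G\in\mathbb R^{d\times d}$ and $g\in\mathbb R^d$ have independent standard Gaussian entries. Set $W:=G/\sqrt d$ and $\theta:=16g/\sqrt d$. With $b=(b_1,b_2)\in\mathbb R^d\times\mathbb R^d$, define
$$H(x):=\min_b\max\big\{\|Dx-Mb\|_1,\ \|b_2-Wb_1\|_2,\ \varepsilon(2-\langle\theta,b_1\rangle)\big\},\qquad U:=H-\varepsilon.\tag{2}$$
The maximum is jointly convex in $(x,b)$, coercive in $b$, and 1-Lipschitz in $x$. Hence $H$ is convex and 1-Lipschitz. Taking $b=0$ shows that $0\le H\le1$ on $\Delta$.

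Let
$$\mathcal E:=\{\|W\|_{\rm op}\le3,\ 8\le\|\theta\|_2\le32\}.$$
Standard Gaussian tail bounds give $\mathbb P(\mathcal E^c)\le Ce^{-cd}\le\varepsilon^2$ once $K_0$ is large. On $\mathcal E$, the choice $b_1=2\theta/\|\theta\|_2^2$, $b_2=Wb_1$ has $\|b\|_2\le1$. Thus $Mb=Dm$ for some $m\in\Delta$, and $U(m)=-\varepsilon$.

For $x\in\Delta$, fix $\hat b=\hat b(x)$ minimizing $\|Dx-M\hat b\|_1$. It does not depend on $(G,g)$. Any minimizer $b$ in (2) satisfies $\|M(b-\hat b)\|_1\le2H(x)$ and $\|Mb\|_1,\|M\hat b\|_1\le2$. Therefore
$$\|b\|_2,\|\hat b\|_2\le C,\qquad\|b-\hat b\|_2\le CH(x).\tag{3}$$
It follows that
$$r(x):=\|\hat b_2-W\hat b_1\|_2\le CH(x)\quad\text{on }\mathcal E.\tag{4}$$

By (3), $H(x)$ is Lipschitz in $(G,g)$, and hence differentiable almost everywhere. Holding a minimizer $b$ fixed bounds the increase of $H$ under any change of parameters. At points of differentiability, every orthogonal projection $P$ on $\mathbb R^d$ therefore satisfies
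$$\|(\nabla_GH)P\|_F\le\frac{\|Pb_1\|_2}{\sqrt d},\qquad\|P\nabla_gH\|_2\le\frac{16\varepsilon\|Pb_1\|_2}{\sqrt d}.\tag{5}$$
If the third term in (2) is strictly below $H(x)$ at $b$, small changes of $g$ cannot increase $H(x)$, so $\nabla_gH=0$. Consequently,
$$\nabla_gH(x)\ne0\quad\Longrightarrow\quad H(x)\le C\varepsilon\qquad\text{on }\mathcal E.\tag{6}$$

### B.2 Proof of Proposition B.1

By conditioning on its random seed, we may assume that the learner is deterministic. We first use the unconditioned Gaussian prior. Let $\mathcal F_t:=\sigma(Y_1,\dots,Y_t)$ and $H_t:=H(X_t)$. We will show that
$$\frac1T\sum_t\mathbb EH_t\ge\frac{3\varepsilon}2.\tag{7}$$
We may assume that the left side is at most $2\varepsilon$.

**Scores.** The likelihood of the first $t$ observations is $\prod_{j\le t}\big(\frac12+2aY_jU_+(X_j)\big)$. There are finitely many transcripts, and each likelihood is Lipschitz in $(G,g)$, bounded, and bounded away from zero. This justifies the integrations by parts below.

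Let $S_t$ and $S_t'$ be the gradients of the log-likelihood in $G$ and $g$. Their increments have mean zero given $(G,g,\mathcal F_{t-1})$. Each increment is the corresponding gradient of $H_t$ multiplied by a scalar of magnitude at most $4a$.

**Unexplored directions.** Put $\Sigma_t:=\mathbb E[S_t^\top S_t\mid\mathcal F_t]$ and $P_0:=I$. Compress $\Sigma_t$ to the range of $P_{t-1}$, and let $P_t$ project onto the eigenspaces of this compression with eigenvalue at most $d$. The ranges are nested. With $k_t:=d-\operatorname{rank}P_t$, we have
$$\operatorname{tr}(P_t\Sigma_t)+d(k_t-k_{t-1})\le\operatorname{tr}(P_{t-1}\Sigma_t).$$
Take expectations, use orthogonality of the score increments, and sum over rounds:
$$\mathbb E\|S_tP_t\|_F^2+d\,\mathbb Ek_t\le16a^2\sum_{j\le t}\mathbb E\|(\nabla_GH_j)P_{j-1}\|_F^2.\tag{8}$$
Since $\|P_tS'_t\|_2\le\|P_{t-1}S'_t\|_2$, the same reasoning gives
$$\mathbb E\|P_tS_t'\|_2^2\le16a^2\sum_{j\le t}\mathbb E\|P_{j-1}\nabla_gH_j\|_2^2.\tag{9}$$

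**Queries in unexplored directions miss the tube.** Set $\alpha_t:=\|P_{t-1}\hat b_1(X_t)\|_2$ and $r_t:=r(X_t)$. Reading $\alpha_t/r_t$ as zero when $\alpha_t=0$, we claim that
$$\mathbb E[\alpha_t^2/r_t^2\mid\mathcal F_{t-1}]\le12.\tag{10}$$
Suppose that $\alpha_t>0$, and put $v:=P_{t-1}\hat b_1/\alpha_t$ and $\xi:=Gv$. Then $r_t=\alpha_t\|\xi-z\|_2/\sqrt d$, where $z$ depends only on $\mathcal F_{t-1}$ and $G(I-vv^\top)$.

Hardy's inequality states that, for $d\ge3$ and any density $q$ on $\mathbb R^d$ whose square root has a square-integrable weak gradient,
$$(d-2)^2\int\frac{q(\xi)}{\|\xi-z\|_2^2}\,d\xi\le\int\|\nabla\log q\|_2^2\,q.$$
Apply it to the posterior of $\xi$ given $g$ and $G(I-vv^\top)$. The gradient of this log-density is $S_{t-1}v-\xi$. With expectations conditional on $\mathcal F_{t-1}$, integration by parts gives $\mathbb E\langle S_{t-1}v-\xi,\xi\rangle=-d$. Hence
$$\mathbb E\|S_{t-1}v-\xi\|_2^2=v^\top\Sigma_{t-1}v+2d-\mathbb E\|\xi\|_2^2\le3d.$$
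The left side of (10) is thus at most $3d^2/(d-2)^2\le12$, since $d\ge4$.

**Information per query.** By (10) and Markov's inequality, $r_t\ge\alpha_t/5$ with conditional probability at least $1/2$. Since $\alpha_t\le C$ is $\mathcal F_{t-1}$-measurable, (4) gives
$$\mathbb E\alpha_t^2\le C\,\mathbb E\big[\alpha_t\mathbf 1\{r_t\ge\alpha_t/5\}\big]\le C(\mathbb EH_t+\varepsilon^2).$$
By (3), $\|P_{t-1}b_1\|_2\le\alpha_t+CH_t$. Using (5) and $H_t\le1$, we obtain
$$\mathbb E\|(\nabla_GH_t)P_{t-1}\|_F^2\le C(\mathbb EH_t+\varepsilon^2)/d.$$

On $\mathcal E\cap\{\nabla_gH_t\ne0\}$, (4) and (6) give $H_t,r_t\le C\varepsilon$. On this event, therefore, $\|P_{t-1}b_1\|_2^2\le C\varepsilon^2(1+\alpha_t^2/r_t^2)$. On $\mathcal E^c$ the same quantity is at most $C$. By (5) and (10),
$$\mathbb E\|P_{t-1}\nabla_gH_t\|_2^2\le C\varepsilon^4/d.$$
Insert these two estimates into (8) and (9). Since $a^2T\le\kappa K^2/\varepsilon^4$ and $\varepsilon^{-3}\le K$, every $t\le T$ satisfies
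$$\mathbb Ek_t\le\frac{Ca^2\varepsilon T}{d^2}\le C\kappa d,\qquad\mathbb E\|P_tS_t'\|_2^2\le\frac{Ca^2\varepsilon^4T}d\le C\kappa d.\tag{11}$$

**The target remains unknown.** Let $\hat g_t:=\mathbb E[g\mid\mathcal F_t]$. Gaussian integration by parts under the posterior gives
$$\hat g_t=\mathbb E[S_t'\mid\mathcal F_t],\qquad\mathbb E\|P_tg\|_2^2=d-\mathbb Ek_t+\mathbb E\langle g,P_tS_t'\rangle.$$
The first identity and (11) give $\mathbb E\|P_t\hat g_t\|_2^2\le C\kappa d$. The second identity, together with $\mathbb E\|g\|_2^2=d$ and Cauchy–Schwarz, gives $\mathbb E\|(I-P_t)g\|_2^2\le C\sqrt\kappa\,d$. By Jensen's inequality, $\mathbb E\|\hat g_t\|_2^2\le C\sqrt\kappa\,d$.

Because $\hat b_1(X_t)$ is bounded and $\mathcal F_{t-1}$-measurable, it follows that $\mathbb E\langle\theta,\hat b_1(X_t)\rangle\le C\kappa^{1/4}$. By (2) and (3),
$$H_t\ge\varepsilon\big(2-\langle\theta,\hat b_1(X_t)\rangle-C\|\theta\|_2H_t\big).$$
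Also $\mathbb E[\|\theta\|_2H_t]\le16(\mathbb EH_t)^{1/2}$. Averaging over $t$ yields
$$\frac1T\sum_t\mathbb EH_t\ge\varepsilon\big(2-C\kappa^{1/4}-C\sqrt\varepsilon\big).$$
This proves (7) when $\kappa$ and $\varepsilon_0$ are small enough. Finally,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_tU_+(X_t)\Big]\ge T(\varepsilon/2-\varepsilon^2)\ge\varepsilon T/3.$$
The prior conditioned on $\mathcal E$ has all the required properties. □

## C PROOF OF THE SPARSE LOWER BOUND

**Lemma C.1.** *Let $K\ge3$, $2\le s\le K$, and $T\ge2$. There are an amplitude $0<a\le\min\{1/8,K^{5/3}/\sqrt T\}$ and a random $f\in\mathcal V_{K,s}$, with values in $[0,1]$ and minimum zero, such that every learner has average regret at least $c\psi(K,s,T)$ on $af$ under binary feedback.*

*Proof.* Enlarge $K_0$ so that $K_0\ge\max\{60,\varepsilon_0^{-3}\}$.

**Main case.** Suppose that $K\ge K_0$, $s\ge12\varepsilon_0^{-2}\log K$, and $T\ge K^2\varepsilon_0^{-4}$. Set
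$$\varepsilon:=\max\Big\{K^{-1/3},\ \sqrt{\frac{12\log K}s},\ \Big(\frac{K^2}T\Big)^{1/4}\Big\},\qquad a:=\frac{\sqrt\kappa\,K}{\varepsilon^2\sqrt T}.$$
Then $\varepsilon\le\varepsilon_0$, $a\le1/8$, and $a\sqrt T\le K^{5/3}$. Draw $(U,m)$ from Proposition B.1, draw $p\sim\mathrm{Mult}(s,m)/s$, and put $f:=U^p$.

When the feedback comes from $aU_+$, the queries are independent of $p$ given $(U,m)$. By Lemma 2.1, $f(X_t)\ne U_+(X_t)$ then has probability at most $K^{-6}$ in each round. Both functions take values in $[0,1]$. Averaging Lemma A.1 and using Jensen's inequality gives
$$\mathbb E\,\mathbb E_{af}\sum_tf(X_t)\ge T\Big(\frac\varepsilon3-K^{-6}-4a\sqrt T\,K^{-3}\Big)\ge T\Big(\frac\varepsilon3-5K^{-4/3}\Big)\ge\frac{\varepsilon T}4.$$
The regret is therefore at least
$$\frac{a\varepsilon T}4=\frac{\sqrt\kappa\,K\sqrt T}{4\varepsilon}\ge c\psi(K,s,T).$$

**Remaining cases.** Otherwise $\bar s\le C$ or $T\le CK^2$, so $\psi\le C\min\{T,K\sqrt T\}$. Choose a pair $i<j$ uniformly and let
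$$f(x):=\tfrac12-\min\{x_i,x_j\}.$$
Its minimizer is $(e_i+e_j)/2$. Every $x\in\Delta$ satisfies
$$\binom K2^{-1}\sum_{i<j}\min\{x_i,x_j\}^2\le\binom K2^{-1}\sum_{i<j}x_ix_j\le\frac1{K(K-1)}.$$
Apply Lemma A.1 with the constant function $1/2$ as the reference objective. This gives
$$\mathbb E\,\mathbb E_{af}\sum_tf(X_t)\ge T\Big(\frac12-\frac1{\sqrt6}-\frac{5a\sqrt T}K\Big).$$
With $a:=\min\{1,K/\sqrt T\}/100$, the regret is at least $0.04\,aT\ge c\psi$. □

The bound is stable under small perturbations. Replace each $f$ by a function $f':\Delta\to[0,2]$ with minimum zero and $|f'-f|\le\gamma$. By Lemma A.1, the average regret decreases by at most
$$a\gamma T(1+4a\sqrt T)\le5\gamma K^{10/3}\sqrt T.\tag{12}$$

*Proof of Theorem 3.1.* The first claim is Lemma C.1. For uniqueness, let $p$ be an $s$-sparse minimizer of $f$ and take $f'(x):=f(x)+\frac\gamma2\|x-p\|_2^2$. For $0<\gamma\le1$, the function $af'$ is 1-Lipschitz and has the unique minimizer $p$. Apply (12) with $\gamma$ sufficiently small. □

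## D PROOFS FOR THE UPPER BOUND

In this appendix $d:=K-1$ and $u:=\mathbf 1/K$. We identify $\{y\in\mathbb R^K:\mathbf 1^\top y=0\}$ isometrically with $\mathbb R^d$. The symbols $y_k$ and $\|y\|_1$ refer to the original coordinates.

### D.1 A convex extension

Put
$$\pi(y):=\max\{1,\max_k(-Ky_k)\},\qquad\chi(y):=u+y/\pi(y).$$
Then $\chi(y)\in\Delta$, so $\|y\|_2\le\|y\|_1\le2\pi(y)$. For $f\in\mathcal G$, define
$$f^\sharp(y):=\pi(y)f(\chi(y))+5(\pi(y)^2-1).$$

On the convex set $\{(y,t):t\ge\pi(y)\}$, the perspective $tf(u+y/t)$ is jointly convex. It is 1-Lipschitz in $y$ and 5-Lipschitz in $t$. After adding $5(t^2-1)$, it is increasing in $t$, so its minimum over $t$ equals $f^\sharp(y)$. Thus $f^\sharp$ is convex.

Since $|f|\le3$ and $\pi$ is $K$-Lipschitz in $\ell_2$,
$$f^\sharp\ge f\circ\chi+2(\pi^2-1),\qquad\|\nabla f^\sharp\|_2\le\sqrt K+(5+10\pi)K\le16K\pi\quad\text{a.e.}\tag{13}$$
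Also $f^\sharp(y)=f(u+y)$ when $u+y\in\Delta$. Hence $\min f^\sharp=\min f$.

### D.2 Exploration at one scale

**Lemma D.1.** *Let $\bar f\in\mathcal G$, $\bar f_*:=\min\bar f$, and $0<\tau\le1/d$. There is a probability measure $\nu_\tau$ on $\Delta$ with $\int\bar f\,d\nu_\tau\le\bar f_*+3d\tau$ such that, for every $f\in\mathcal G$,*
$$\min f\le\bar f_*-3d\tau\quad\Longrightarrow\quad\int(f-\bar f)^2d\nu_\tau\ge\frac{\tau^2}{288\log(96K/\tau)}.$$

*Proof.* **The design.** Let $Z\sim N(0,I_d)$. Choose $\mu$ and an invertible matrix $A$ to minimize
$$\mathbb E\bar f^\sharp(\mu+AZ)-\tau\log|\det A|.$$
A minimizer exists because $\bar f^\sharp(y)\ge\|y\|_2^2/2-5$. Put $\bar h(z):=\bar f^\sharp(\mu+Az)$. The first-order conditions are
$$\mathbb E\nabla\bar h(Z)=0,\qquad\mathbb E[\nabla\bar h(Z)Z^\top]=\tau I.\tag{14}$$

Averaging the inequality $\bar h(z)\ge\bar h(Z)+\langle\nabla\bar h(Z),z-Z\rangle$ at a minimizer $z$ gives $\mathbb E\bar h(Z)\le\bar f_*+d\tau$. Write $\pi$ and $\chi$ for their values at $\mu+AZ$. By (13),
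$$\mathbb E[\bar f(\chi)-\bar f_*]+2\,\mathbb E[\pi^2-1]\le d\tau\le1.\tag{15}$$
Let $\nu_\tau$ be the law of $\chi$ after reweighting by $\pi^2/\mathbb E\pi^2$. Since $0\le\bar f-\bar f_*\le6$,
$$\int(\bar f-\bar f_*)\,d\nu_\tau\le\mathbb E[\bar f(\chi)-\bar f_*]+6\,\mathbb E[\pi^2-1]\le3d\tau.$$
Inequality (15) also gives $\mathbb E\pi^2\le3/2$, and hence $\|A\|_F^2\le4\,\mathbb E\pi^2\le6$. By (13),
$$\mathbb E\|\nabla\bar h(Z)\|_2^2\le(48K)^2.\tag{16}$$

**A weighted average of tangent planes.** Fix $f\in\mathcal G$ and put $h(z):=f^\sharp(\mu+Az)$. Then
$$\delta^2:=\mathbb E(h-\bar h)^2(Z)=\mathbb E\big[\pi^2(f-\bar f)^2(\chi)\big]\le2\int(f-\bar f)^2d\nu_\tau.\tag{17}$$
Write a minimizer of $h$ as $rv$, where $r\ge0$ and $\|v\|_2=1$. Set $Z_v:=\langle v,Z\rangle$ and
$$\lambda:=2\sqrt{\log(96K/\tau)},\qquad w:=1+\max\{-1,\min\{1,Z_v/\lambda\}\}.$$
Then $\lambda\ge1$, $0\le w\le2$, and $\mathbb Ew=1$. Consider the linear functional
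$$\mathcal L(\phi):=\mathbb E\big[w\big(\phi(Z)+\langle\nabla\phi(Z),rv-Z\rangle\big)\big].$$
Convexity gives $\mathcal L(h)\le h(rv)=\min f$.

To bound $\mathcal L(\bar h)$, let $B:=\bar h(0)-\bar h(Z)+\langle\nabla\bar h(Z),Z\rangle$. Convexity gives $B\ge0$, while Jensen's inequality and (14) give $\mathbb EB\le d\tau$. Next, $\mathbb E(|Z_v|-\lambda)_+^2\le e^{-\lambda^2/2}$. By (14), (16), and Cauchy–Schwarz,
$$\mathbb E[w\,\partial_v\bar h(Z)]\ge\frac{\tau-48Ke^{-\lambda^2/4}}\lambda=\frac\tau{2\lambda}.$$
Therefore
$$\mathcal L(\bar h)=\bar h(0)-\mathbb E[wB]+r\,\mathbb E[w\,\partial_v\bar h(Z)]\ge\bar f_*-2d\tau+\frac{r\tau}{2\lambda}.\tag{18}$$

**Comparison.** For locally Lipschitz $\phi$ with polynomially bounded gradient, Gaussian integration by parts gives $\mathcal L(\phi)=\mathbb E[\phi(Z)\,\Xi]$, where
$$\Xi:=w\,(1+d-\|Z\|_2^2+rZ_v)-(r-Z_v)\,\partial_vw.$$
Since $|\partial_vw|\le1$ and $|Z_v\partial_vw|\le1$,
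$$(\mathbb E\,\Xi^2)^{1/2}\le2\sqrt{2d+1}+3r+1\le5d+3r.$$
Apply this to $\phi=h-\bar h$ and use (18):
$$\min f\ge\bar f_*-2d\tau-5d\delta+r\Big(\frac\tau{2\lambda}-3\delta\Big).$$
If $\delta\le\tau/(6\lambda)$, the right side exceeds $\bar f_*-3d\tau$, however large $r$ is. Thus the hypothesis on $f$ forces $\delta>\tau/(6\lambda)$, and (17) finishes the proof. □

### D.3 Proof of Proposition 3.1

Let $J$ be the number of integers $j\ge0$ with $\gamma_j:=2^j\varepsilon\le3$. For each such $j$, give weight $2^{-j}/J$ to the measure of Lemma D.1 with $\tau=\gamma_j/(3d)$. Put the remaining mass at a minimizer of $\bar f$. The resulting measure $\nu$ satisfies $\int\bar f\,d\nu\le\bar f_*+\varepsilon$.

Let $\gamma:=\bar f_*-\min f$, so that $\gamma\le6$. If $\gamma\le\varepsilon$, then (1) holds. Otherwise some $j<J$ has $\gamma/4\le\gamma_j\le\gamma$, and Lemma D.1 gives
$$\int(f-\bar f)^2d\nu\ge\frac{\varepsilon}{J\gamma_j}\cdot\frac{c\,\gamma_j^2}{K^2\log(K/\varepsilon)}\ge\frac{c\,\varepsilon\gamma}{K^2\log^2(K/\varepsilon)}.$$
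Rearranging proves (1). □

### D.4 Proof of Theorem 3.2

**Reduction to a finite game.** As in the source paper, play $u$ once and subtract that observation from all later ones. This costs at most 2. Given $Y_1$, the shifted objective $f:=V-Y_1$ belongs to $\mathcal G$, and the shifted observations lie in $[-4,4]$. Round each of them randomly to $\pm4$, preserving its mean. The conditional law of the result then depends only on $f(X_t)$. It suffices to bound the regret over $T$ rounds of this model.

Set $\varepsilon:=K\log(KT)\sqrt{(\log N)/T}$. If $\varepsilon>1$, the trivial bound $2T$ suffices. Otherwise let $\Gamma$ be the coefficient of the last integral in (1). All functions in $\mathcal G$ are uniformly bounded and Lipschitz. We may therefore move every $\nu$ to one sufficiently fine finite net of $\Delta$, at the cost of replacing $2\varepsilon$ by $3\varepsilon$ in (1).

There are finitely many deterministic $T$-round learners with actions in this net and binary observations. Their regrets, listed as a vector for each $f\in\mathcal G$, form a bounded set. Apply the minimax theorem to its closed convex hull. It then suffices to bound the Bayesian regret for every finitely supported prior on $\mathcal G$.

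**Bayesian bound.** Fix such a prior, and let $p=p(f)$ minimize $f$ over $\mathcal C$. With $\mathcal F_t$ the observed history, put
$$\bar f_t:=\mathbb E[f\mid\mathcal F_{t-1}],\qquad f_t:=\mathbb E[f\mid\mathcal F_{t-1},p].$$
Both functions belong to $\mathcal G$. Draw $X_t$ from the measure associated with $\bar f_t$. Given $\mathcal F_{t-1}$, this draw is independent of $f$, so
$$\mathbb E[f(X_t)-f(p)]=\mathbb E[\bar f_t(X_t)-f_t(p)]\le3\varepsilon+\Gamma\,\mathbb E(f_t-\bar f_t)^2(X_t).$$
By Pinsker's inequality, the last expectation is at most $32\,I(p;Y_t\mid\mathcal F_{t-1},X_t)$. By the chain rule, these mutual informations sum to at most $\log N$. The Bayesian regret is thus at most
$$3\varepsilon T+32\Gamma\log N\le CK\sqrt{T\log N}\,\log(KT).$$

**Sparse candidates.** Take $\mathcal C$ to be the $s$-sparse points of $\Delta\cap T^{-1}\mathbb Z^K$. Then $N\le(K(T+1))^s$. Every $s$-sparse point of $\Delta$ is within $s/T$ of $\mathcal C$, which adds at most $s$ to the regret. □

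## E PROOFS FOR MP CONVEX OBJECTIVES

### E.1 Proof of Proposition 2.1

**Smoothing.** Extend $f$ to $\mathbb R^k$ by $y\mapsto\min_{z\in\Delta_{k-1}}\{f(z)+\|y-z\|_1\}$. The extension is convex and 1-Lipschitz. Let $\zeta$ have independent coordinates with a fixed $C^\infty$ density supported in $[-1,1]$. Define
$$f_\tau(y):=\mathbb E\big(f(y+\tau\zeta/k)-\tau\big)_++\tau\|y-p\|_2^2.$$
Since $\|\tau\zeta/k\|_1\le\tau$, the first term vanishes at $p$ and is within $2\tau$ of $f$ on the simplex. Hence $|f_\tau-f|\le4\tau$ there, and $p$ is the only zero of $f_\tau$.

We have $\nabla^2f_\tau\succeq2\tau I$ on $\mathbb R^k$. Placing one derivative on the Lipschitz function and the others on the density bounds the second partial derivatives by $Ck/\tau$ and the third by $Ck^2/\tau^2$.

On $\Delta_{2k-1}$, the convex polynomial $\Pi$ is $\frac15$-Lipschitz and $\frac12$-smooth. For $a\le c\tau^5/k^6$, the objective $V$ is therefore convex, 1-Lipschitz, and 1-smooth. Its only zero is $(p/2,p/2)$.

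It remains to prove MP convexity. The function $F_{V,1}$ is affine, so fix $n\ge2$. For a policy mean $(m,m')$, write $y:=m+m'$ and $z:=m-m'$. Let $(\dot y,\dot z)$ be a tangent direction, so that $\sum_i\dot y_i=0$. Merging paired coordinates of a multinomial vector gives
$$F_{V,n}(m,m')=aF_{f_\tau,n}(y)+F_{\Pi,n}(m,m').$$

**Curvature of the first term.** We use the classical second-difference form of the Bernstein Hessian (cf. Chang & Davis, 1984). Differentiate the product law of the $n$ draws twice. With $X\sim\mathrm{Mult}(n-2,y)/n$,
$$\begin{aligned}D^2F_{f_\tau,n}(y)[\dot y,\dot y]&=n(n-1)\sum_{i,j}\dot y_i\dot y_j\,\mathbb Ef_\tau\Big(X+\frac{e_i+e_j}n\Big)\\&=\Big(1-\frac1n\Big)\sum_{i,j}\dot y_i\dot y_j\,\mathbb E\int_0^1\!\!\int_0^1\partial_{ij}f_\tau\Big(X+\frac{\alpha e_i+\beta e_j}n\Big)\,d\alpha\,d\beta.\end{aligned}$$
The second equality uses $\sum_i\dot y_i=0$. Each integrand is within $Ck^2/(\tau^2n)$ of $\partial_{ij}f_\tau(X)$. Since $\|\dot y\|_1^2\le k\|\dot y\|_2^2$, taking $Q:=Ck^3/\tau^2$ gives
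$$D^2F_{f_\tau,n}(y)[\dot y,\dot y]\ge\Big(1-\frac1n\Big)\Big(2\tau-\frac Qn\Big)\|\dot y\|_2^2\ge-\frac{Q^2}{8\tau n^2}\|\dot y\|_2^2.\tag{19}$$

**Curvature of the penalty.** The sampled difference $\bar D_i$ in pair $i$ is an average of $n$ independent variables in $\{0,\pm1\}$. Their odd moments equal $z_i$, and their second and fourth moments equal $y_i$. With $(n)_j$ the falling factorial,
$$n^2\,\mathbb E\bar D_i^2=(n)_2z_i^2+ny_i,$$
$$n^4\,\mathbb E\bar D_i^4=(n)_4z_i^4+6(n)_3z_i^2y_i+(n)_2(3y_i^2+4z_i^2)+ny_i.$$
Differentiate $\mathbb E[\bar D_i^4+18\bar D_i^2]$ twice in the direction $(\dot y,\dot z)$. Dropping nonnegative terms and using $|z_i|\le1$ bounds the result below by
$$\frac{(n)_2}{n^4}\big(6\dot y_i^2-24n|\dot y_i\dot z_i|+36n^2\dot z_i^2\big)\ge\frac{2(n)_2}{n^4}\,\dot y_i^2\ge\frac{\dot y_i^2}{n^2}.$$

Combining this with (19), the second derivative of $F_{V,n}$ in the chosen direction is at least
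$$\frac1{n^2}\Big(\frac1{200}-\frac{aQ^2}{8\tau}\Big)\|\dot y\|_2^2.$$
For $a\le c\tau^5/k^6$, this is nonnegative for every $n\ge2$. □

### E.2 Proof of Theorem 3.3

Put $k:=K/2$, and apply Lemma C.1 in dimension $k$ with support bound $\lfloor s/2\rfloor$. Since $T\ge k^{10/3}$, this gives a random objective $af$ with average regret at least $cK\sqrt{\bar sT}$, where $a\le k^{5/3}/\sqrt T$.

Take $\tau:=c_1k^{-7/3}$ for a small universal $c_1$, and replace $f$ by $f_\tau$. By (12), the regret falls by at most $20c_1k\sqrt T$, which is at most half of the lower bound. The condition $a\le c\tau^5/k^6$ holds once $T\ge Ck^{116/3}$, and hence under the stated assumption on $T$.

By Proposition 2.1, the lifted objective belongs to $\mathcal V_{K,s}$, is 1-smooth and MP convex, and has a unique minimizer. Answer a query $(x,x')$ by adding the known value $\Pi(x,x')$ to binary feedback from $af_\tau(x+x')$. This noise satisfies the conditions of Section 2.1.

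Any learner for the lifted objective thus yields a learner for $af_\tau$, whose regret is no larger because $\Pi\ge0$. This proves the lower bound. For $s\le K^{2/3}$, Theorem 3.2 gives the matching upper bound. □
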